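# Beyond Asymptotics: A Short Proof of Loss–Gradient-Noise Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) motivate inverse-square-root loss reweighting with a theorem about Gaussian logistic regression under label flips. At the optimum, the gradient variance has the order of the loss in directions orthogonal to the signal, and of the squared loss along it. Their proof finds the asymptotic position of the minimizer and then estimates each quantity separately. We show that the minimizer need not be located. One chain of inequalities determines the loss and the orthogonal variance together, and one sign comparison determines the remaining variance. The proof uses no asymptotic analysis, and its bounds hold with absolute constants for every flip probability in $(0,1/2)$ and every dimension $d\ge2$. We also recover the sharp constants of the original derivation and shorten the proof of the companion result that remixing cannot dominate reweighting.

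## 1 Introduction

When a model is trained on several domains, the weight on each domain's loss also scales the gradient noise that the domain contributes. Losses are easy to monitor, so a relation between loss and noise suggests a way to choose the weights. Li et al. (2026, Theorem 1) prove such a relation for logistic regression with Gaussian inputs and labels flipped with probability $\rho$. It is the motivation for their reweighting rule, LARE.

Their proof, the only one we know of, proceeds by asymptotic evaluation. It shows that the optimal classifier scale diverges as $\rho\downarrow0$, expands the stationarity equation, and solves for that scale. It then evaluates one term of the risk and two terms of each covariance eigenvalue. In all, six expectations are analyzed in the limit.

Our starting point is that the loss and the orthogonal variance can be bounded together. The variance never exceeds the loss, so an upper bound on the loss and a lower bound on the variance settle both. These two bounds follow from testing a single classifier, a device familiar from agnostic halfspace learning (Frei et al., 2020; Ji et al., 2022). Along the signal, the stationarity equation bounds the variance without being solved. This note makes three contributions:

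- We prove the full scaling theorem, uniformly in $\rho$ and $d$, from these two observations. The only estimate of the optimal scale that we use is a crude upper bound (Section 2.1).
- We recover the sharp constants for the optimal scale and loss by completing a square. The theorem does not depend on this step (Section 2.2).
- We prove that remixing cannot dominate reweighting by conditioning a small-batch run on a large-batch run. This replaces a Gaussian fourth-moment computation and a comparison of matrix powers (Section 3).

## 2 The Loss Controls the Gradient Noise

### 2.1 Bounds at Every Noise Level

Let $x\sim\mathcal N(0,I_d)$ and fix a unit vector $u$. The label is $y=(1-2F)\operatorname{sign}(u^\top x)$, where the flip indicator $F\sim\operatorname{Bernoulli}(\rho)$ is independent of $x$. Let $r_\rho^\star$ minimize
$$
L(s)=\mathbb E\log\bigl(1+e^{-s\,yu^\top x}\bigr)
$$
over $s\ge0$, and put $\ell_\rho^\star=L(r_\rho^\star)$. Denote by $g$ the gradient of $w\mapsto\log(1+e^{-yw^\top x})$ at $w=r_\rho^\star u$, and by $\Sigma_\rho$ its covariance.

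**Theorem 1 (Loss–gradient-noise scaling).** *For every $d\ge2$, every $\rho\in(0,1/2)$, and every unit vector $v\perp u$,*
$$
\frac{\sqrt\rho}{48}\le v^\top\Sigma_\rho v\le\ell_\rho^\star\le2\sqrt\rho,
\qquad\qquad
\frac\rho4\le u^\top\Sigma_\rho u\le2\rho. \tag{1}
$$
*Hence, with absolute implied constants,*
$$
\ell_\rho^\star=\Theta(\sqrt\rho),\qquad
u^\top\Sigma_\rho u=\Theta\bigl((\ell_\rho^\star)^2\bigr),\qquad
v^\top\Sigma_\rho v=\Theta(\ell_\rho^\star),
$$
$$
\operatorname{tr}\Sigma_\rho=\Theta\bigl((d-1)\ell_\rho^\star+(\ell_\rho^\star)^2\bigr),\qquad
\bigl(\mathbb E\|g\|^2\bigr)^{1/2}=\Theta\Bigl(\sqrt{d\,\ell_\rho^\star}\Bigr).
$$

The five order relations, in the limit $\rho\downarrow0$, are Theorem 1 of Li et al. (2026). Appendix B.1 contains the whole proof.

### 2.2 Recovering the Sharp Constants

The original derivation also identifies two leading constants. A better choice of test classifier gives both.

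**Proposition 1 (Sharp scale and loss).** *As $\rho\downarrow0$,*
$$
r_\rho^\star=(1+o(1))\frac{\pi}{\sqrt{12\rho}},
\qquad
\ell_\rho^\star=(1+o(1))\sqrt{\frac{2\pi\rho}{3}}.
$$

Appendix B.2 gives the proof.

## 3 Fewer Samples Cannot Be Offset by a Learning Rate

The second theoretical result of Li et al. concerns linear regression on two domains. Domain $j\in\{1,2\}$ has inputs $x\sim\mathcal N(0,A_j)$, labels $x^\top w^\star$, and loss $f_j(w)=\frac12(w-w^\star)^\top A_j(w-w^\star)$. The covariances satisfy $A_1A_2=0$, and the initial point satisfies $f_1(w_0),f_2(w_0)>0$.

For a batch size $B\ge2$, call $(p_1,p_2)$ *feasible* if $Bp_1$ and $Bp_2$ are positive integers with sum $B$. Given rates $\eta_1,\eta_2>0$, SGD takes $T\ge1$ steps on independent samples:
$$
w_{t+1}=w_t-\frac1B\sum_{j=1}^2\eta_j\sum_{i=1}^{Bp_j}x_{j,i,t}\,x_{j,i,t}^\top(w_t-w^\star). \tag{2}
$$
The expectation $\mathbb E f_j(w_T)$ depends on the mixture and rates only through $(p_j,\eta_j)$. Denote it by $L_j(p_j,\eta_j)$.

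**Proposition 2 (Li et al., 2026, Proposition 1).** *Let $(p_1,p_2)\neq(p_1',p_2')$ be feasible mixtures. There is a domain $j$ such that, for every $\eta'>0$,*
$$
L_j(p_j',\eta')>\min_{\eta>0}L_j(p_j,\eta).
$$
*In particular, changing the mixture under a shared rate cannot Pareto-dominate tuning the two rates at the original mixture.*

Any change of mixture leaves one domain with fewer samples. After the effective step sizes are matched, that domain's new iterate is its old iterate plus conditionally centered noise, which raises a quadratic loss. Appendix B.3 gives the details.

## 4 Conclusion

Loss–gradient-noise scaling follows from one test classifier, the fact that the logistic loss dominates its slope, and the first-order condition at the optimum. These ingredients are available at every noise level, so the small-noise limit is needed only to identify leading constants. The results concern the two stylized models above and make no additional claim about language-model training.

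## Appendix A: Related Work

**Logistic regression with Gaussian inputs.** The scaling law and both propositions are due to Li et al. (2026). We keep their opening identities, (3) and (4) below, and rederive them. The splitting of the loss in (3) also appears in Kuchelmeister and van de Geer (2023). That paper, Hsu and Mazumdar (2023), and Chardon et al. (2024) give non-asymptotic bounds on related Gaussian integrals and Hessians for use in parameter estimation. Our proofs invoke none of these bounds.

**Halfspaces with noisy labels.** Frei et al. (2020) bound the logistic risk by testing a multiple of the best halfspace. The closest precedent for our inequality (5) is Ji et al. (2022, Section 2.1). For a particular planar distribution with noise rate $\mathrm{OPT}$, they test a classifier of norm $\Theta(\mathrm{OPT}^{-1/2})$ and deduce an upper bound on the norm of the minimizer. The inequality between the logistic slope and loss is standard (see, e.g., Ji and Telgarsky, 2018). Our sign comparison is a form of Chebyshev's inequality for oppositely ordered functions (Hardy et al., 1934). What we add is the observation that these tools determine the gradient covariance up to constants, with no quantitative lower bound on the norm of the minimizer.

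**Batch size in least squares.** Bordelon and Pehlevan (2021) derive the Gaussian second-moment recursion that also underlies the proof of Li et al. They use it to show that larger batches do not increase the expected loss. Qian and Klabjan (2020) prove a related monotonicity for the gradient variance. Our argument uses the classical reverse-martingale property of sample means and Rao–Blackwell conditioning (Blackwell, 1947).

## Appendix B: Theory

Throughout B.1 and B.2 we write $r=r_\rho^\star$, $\ell=\ell_\rho^\star$, and $\Sigma=\Sigma_\rho$.

### B.1 Proof of Theorem 1

**Setup.** Let $M=|u^\top x|$ and $\mu=\mathbb EM=\sqrt{2/\pi}<1$. The density of $M$ is $\mu e^{-t^2/2}$ on $[0,\infty)$. It is at most $\mu$ everywhere and at least $2/3$ on $[0,1/2]$. Flipping a label adds $sM$ to its loss at $su$, so
$$
L(s)=\mathbb E\log(1+e^{-sM})+\rho\mu s. \tag{3}
$$
Since $L'(0)=\mu(\rho-\frac12)<0$ and $L(s)\ge\rho\mu s$, the minimum is attained, $r>0$, and $L'(r)=0$.

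Put $h=1/(1+e^{rM})\le\frac12$ and $q=|F-h|$, so that $q\ge h$. At $ru$, an example has loss $-\log(1-q)$ and gradient $g=-qyx$. We have $\mathbb E[u^\top g]=L'(r)=0$. For a unit vector $v\perp u$, the variable $v^\top x$ is standard normal and independent of $(q,y)$. Thus $\mathbb Eg=0$, and
$$
v^\top\Sigma v=\mathbb E[q^2],\qquad u^\top\Sigma u=\mathbb E[M^2q^2]. \tag{4}
$$

**The loss and the orthogonal variance.** The first term of (3) is at most $\mathbb Ee^{-sM}\le\mu/s$. Testing $s=1/\sqrt\rho$ therefore gives
$$
\rho\mu r\le\ell\le L(1/\sqrt\rho)\le2\mu\sqrt\rho. \tag{5}
$$
In particular, $r\le2/\sqrt\rho$. The event $\{M\le\sqrt\rho/2\}$ has probability at least $\sqrt\rho/3$, and on it $q\ge h\ge1/(1+e)>1/4$. Since $q^2\le q\le-\log(1-q)$,
$$
\frac{\sqrt\rho}{48}\le\mathbb E[q^2]\le\ell\le2\sqrt\rho .
$$

**The variance along the signal.** The equation $L'(r)=0$ reads $\mathbb E[M(h-\rho)]=0$. As a function of $M$, $h$ is decreasing and equals $\rho$ at some point $t_0$. Hence $(M-t_0)(h-\rho)\le0$. Using $\mathbb EM^2=1$, we get
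$$
\mathbb E[M^2h]-\rho=\mathbb E\bigl[M(M-t_0)(h-\rho)\bigr]\le0 .
$$
Checking the cases $F=0$ and $F=1$ shows that $F/4\le q^2\le F+h$. Multiplying by $M^2$ and taking expectations yields
$$
\frac\rho4\le\mathbb E[M^2q^2]\le2\rho .
$$

By (4), this proves (1), and with it the first three order relations. The last two follow from $\mathbb E\|g\|^2=\operatorname{tr}\Sigma=(d-1)\,v^\top\Sigma v+u^\top\Sigma u$, which by (1) lies between $d\sqrt\rho/96$ and $2d\sqrt\rho$. $\qquad\blacksquare$

**Where Gaussianity enters.** Apart from the first two moments of $M$, we used only the two density bounds and the independence behind (4). The argument along the signal needs neither of these. For any input law with $0<\mathbb EM^2<\infty$, it gives $\frac14\rho\,\mathbb EM^2\le u^\top\Sigma u\le2\rho\,\mathbb EM^2$.

### B.2 Proof of Proposition 1

A change of variables in (3) gives $L(s)=\mu\bigl(\kappa(s)/s+\rho s\bigr)$ for $s>0$, where
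$$
\kappa(s)=\int_0^\infty e^{-z^2/(2s^2)}\log(1+e^{-z})\,dz .
$$
As $s\to\infty$, $\kappa(s)$ increases to $\kappa_\infty=\int_0^\infty\log(1+e^{-z})\,dz=\sum_{k\ge1}(-1)^{k+1}k^{-2}=\pi^2/12$.

Test $s_0=\sqrt{\kappa_\infty/\rho}$ and put $\theta=r/s_0$. The inequality $\ell\le L(s_0)\le2\mu\sqrt{\kappa_\infty\rho}$ becomes
$$
\frac{\ell}{\mu\sqrt{\kappa_\infty\rho}}=\frac{\kappa(r)}{\kappa_\infty\theta}+\theta\le2,
\qquad\text{that is,}\qquad
(\theta-1)^2\le1-\frac{\kappa(r)}{\kappa_\infty}.
$$
Jensen's inequality in (3) gives $\log(1+e^{-\mu r})\le\ell\le2\sqrt\rho$, so $r\to\infty$ as $\rho\downarrow0$. Hence $\kappa(r)\to\kappa_\infty$ and $\theta\to1$. It follows that $r\sim s_0=\pi/\sqrt{12\rho}$ and $\ell\sim2\mu\sqrt{\kappa_\infty\rho}=\sqrt{2\pi\rho/3}$. $\qquad\blacksquare$

### B.3 Proof of Proposition 2

**Reduction to one domain.** Fix $j$, and write $A=A_j$, $x_{i,t}=x_{j,i,t}$, and $\|e\|_A^2=e^\top Ae$. Let $e_0\ne0$ be the orthogonal projection of $w_0-w^\star$ onto the range of $A$. Almost surely, the samples of domain $j$ lie in this range and the samples of the other domain are orthogonal to it. With $n=Bp_j$ and $a=p_j\eta_j$, projecting (2) therefore gives the terminal error
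$$
e^{(n)}=\bigl(I-aH^{(n)}_{T-1}\bigr)\cdots\bigl(I-aH^{(n)}_0\bigr)e_0,
\qquad
H_t^{(n)}=\frac1n\sum_{i=1}^nx_{i,t}x_{i,t}^\top .
$$
Thus $L_j(p_j,\eta_j)=\Phi_n(a)$, where $\Phi_n(a)=\frac12\mathbb E\|e^{(n)}\|_A^2$.

The function $\Phi_n$ is a nonnegative polynomial with $\Phi_n'(0)=-T\|Ae_0\|^2<0$. It therefore tends to infinity and attains its minimum over $[0,\infty)$ at a positive point.

**Lemma 1.** *If $1\le m<n$ and $a>0$, then $\Phi_m(a)>\Phi_n(a)$.*

*Proof.* Construct both runs from the same samples, with the smaller run using the first $m$ samples of each batch. By symmetry among the samples, $\mathbb E[H_t^{(m)}\mid H_t^{(n)}]=H_t^{(n)}$.

Let $\mathcal G$ be the $\sigma$-field generated by $H_0^{(n)},\dots,H_{T-1}^{(n)}$. The batches are independent, so given $\mathcal G$ the matrices $H_t^{(m)}$ are independent with means $H_t^{(n)}$. Hence $\mathbb E[e^{(m)}\mid\mathcal G]=e^{(n)}$, and
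$$
\Phi_m(a)-\Phi_n(a)=\tfrac12\,\mathbb E\bigl\|e^{(m)}-e^{(n)}\bigr\|_A^2 .
$$

The integrand is continuous in the samples, whose joint law has full support in $\operatorname{range}(A)^{nT}$. It thus suffices to find one point where the integrand is positive. Take $x_{n,0}=e_0$ and set all other samples to zero. Then $e^{(m)}-e^{(n)}=(a/n)\|e_0\|^2e_0$, and $\|e_0\|_A^2=2f_j(w_0)>0$. $\qquad\blacksquare$

*Proof of Proposition 2.* The two mixtures differ and each sums to one, so $p_j'<p_j$ for some $j$. For this domain and any $\eta'>0$, Lemma 1 gives
$$
L_j(p_j',\eta')=\Phi_{Bp_j'}(p_j'\eta')>\Phi_{Bp_j}(p_j'\eta')\ge\min_{\eta>0}L_j(p_j,\eta).\qquad\blacksquare
$$
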